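\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Bad}{\mathrm{Bad}}

\begin{document}

\title{Bayesian Combinatorial Bandits and the Square of the Correlation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon Bayesian bandits with independent arms in which the set of arms played at each step must lie in a downward-closed family $\F$, and the reward is a monotone submodular function of the outcomes. Guha and Munagala obtained constant approximations for several bandit problems from weakly coupled relaxations, and asked for which problems this is possible.

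We answer their question for all such constraints. If $\gamma$ is the correlation gap of $\F$, then the worst-case gap of the relaxation lies between $\gamma$ and $O(\gamma^2\log^2 2\gamma)$. The relaxation is thus within a constant factor exactly when $\F$ has an offline contention resolution scheme of constant balance. The upper bound is attained in polynomial time with a linear optimization oracle for $\F$. It gives constant approximations under matroid, matching and knapsack constraints, for all priors and horizons.

The square is necessary. There are constraints for which the relaxation has gap $\Omega(\gamma^2)$, and no algorithm that makes subexponentially many oracle calls approximates the Bayes-optimal policy within $o(\gamma^2)$. Up to logarithmic factors, weak coupling is therefore an optimal method in terms of $\gamma$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

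We consider an agent who repeatedly chooses among alternatives of uncertain quality, and learns about an alternative only by using it. Given priors and a horizon, the best policy solves a dynamic program whose size is exponential in the number of alternatives (arms). The Gittins index~\cite{GJ74} avoids this cost when one arm is played at a time and rewards are discounted. Beyond that case the standard tool is the \emph{weakly coupled relaxation}~\cite{Whittle}. It gives each arm a policy of its own, and enforces the shared constraint only on average.

Guha and Munagala~\cite{GM13} rounded this relaxation with constant loss for a range of problems in which at most $k$ arms are played per step. They closed by asking for a characterization of the bandit problems for which weak coupling gives a constant approximation. The question matters because many applications have more than a cardinality constraint. Advertisements are matched to slots, transmissions must not interfere, and experiments must fit in a daily budget.

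\paragraph{The Bayesian Combinatorial Bandit Problem.}
There are $n$ arms with independent priors and a downward-closed family $\F\subseteq 2^{[n]}$. In each of $T$ steps the policy plays a set in $\F$, sees the outcome of every played arm, and earns a monotone submodular function of these outcomes. The sum and the maximum are two such functions. Let $\OPT$ be the largest expected total reward and $\LP$ the value of the weakly coupled relaxation. Let $\Gap(\F)$ be the supremum of $\LP/\OPT$ over all priors, rewards and horizons. Section~\ref{sec:prelim} has the formal definitions.

We compare $\Gap(\F)$ with a parameter that involves neither time nor learning. Let $P$ be the convex hull of the indicator vectors of $\F$. Let $R(y)$ contain each $i$ independently with probability $y_i$. For weights $w\ge0$, let $r_w(A)=\max\{w(S):S\in\F,\ S\subseteq A\}$. The \emph{correlation gap} of $\F$ is
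\[
\gamma=\sup_{y\in P,\ w\ge 0}\ \frac{w\cdot y}{\E\, r_w(R(y))}\ \ge 1 .
\]
Equivalently, $1/\gamma$ is the best balance of an offline contention resolution scheme for $\F$~\cite[Theorem 4.6]{CVZ}.

\paragraph{Why Rounding Each Step Is Not Enough.}
A contention resolution scheme takes independent requests and serves each with probability $1/\gamma$. A bandit arm, however, may need a long run of plays before it earns anything useful. If a refused arm is dropped, the losses multiply along the run. If it waits, the set of waiting arms depends on past conflicts and is no longer independent. Under a cardinality constraint a single queue resolves this difficulty. A general family $\F$ has no such queue.

\subsection{The Method in Outline}

\begin{description}
\item[Resilience:] The correlation gap survives deletions. Suppose an adversary sees $R(y)$ and deletes all but a constant fraction of its expected weight. We show that the remainder still contains a feasible set of expected weight $\Omega(w\cdot y/(\gamma\log2\gamma))$.
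\item[Covering:] We can therefore remove feasible sets from $R(y)$ again and again. With $K=O(\gamma\log 2\gamma)$ sets we serve each request with probability close to $1$.
\item[Scheduling:] Each arm starts at a random time, and requests service for twice as long as its policy needs, whether or not it is served. Requests then stay independent. A maximal inequality shows that most start times let an arm keep pace throughout its run.
\end{description}
This executes almost all of the relaxed solution in $O(KT)$ steps. To fit in $T$ steps we use $O(K)$ times fewer arms and play each for an $O(K)$ times shorter time. These two losses produce the square.

\subsection{Results and Roadmap}

\paragraph{The Characterization.}
An \emph{$\alpha$-oracle} takes $w\ge0$ and returns $S\in\F$ with $w(S)\ge r_w([n])/\alpha$. Sections~\ref{sec:resil}--\ref{sec:final} prove the upper bounds in the next theorem, and Section~\ref{sec:easy} proves the lower bound.

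\begin{theorem}\label{thm:main}
For every downward-closed family $\F$ with correlation gap $\gamma$,
\[
\gamma\ \le\ \Gap(\F)\ \le\ O(\gamma^2\log^2 2\gamma).
\]
Given an $\alpha$-oracle and a bound $\gamma$ on the correlation gap, a randomized polynomial-time policy has expected reward at least $\LP/O(\alpha^3\gamma^2\log^2 2\gamma)$.
\end{theorem}

The correlation gap is $O(1)$ for matroids, matchings, knapsacks and intersections of a fixed number of matroids~\cite{CVZ}. All of these have $O(1)$-oracles, so all admit constant approximations. The theorem extends to discounted rewards (Corollary~\ref{cor:disc}). Its scheduling step (Theorem~\ref{thm:exchange}) also holds for rested Markovian arms without any martingale assumption.

\paragraph{Optimality of Weak Coupling.}
One might hope to remove the square by better rounding, or by a different method. Section~\ref{sec:square} rules out both in the oracle model.

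\begin{theorem}\label{thm:square}
Fix an integer $g\ge2$, and consider instances with additive rewards and $\gamma\le 2g$.
\begin{enumerate}[(a)]\parskip=0in
\item Some of these instances have $\LP/\OPT\ge g^2/420$.
\item Every randomized algorithm that accesses $\F$ by $2^{o(n)}$ calls to a $1$-oracle and a membership oracle earns $O(\OPT/g^2)$ on some of these instances.
\end{enumerate}
\end{theorem}

\paragraph{Explicit Constraints.}
Section~\ref{sec:np} shows that a polynomial dependence on $\gamma$ remains when $\F$ is given explicitly. In particular, an exact offline algorithm does not yield any constant approximation for the bandit problem unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
There is $c>0$ such that, for every large constant $\gamma$, it is NP-hard to approximate $\OPT$ within $\gamma^{c}$. This holds for additive rewards and explicit families with correlation gap at most $\gamma$ and a polynomial-time $1$-oracle.
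\end{theorem}

\subsection{Related Work}

The closest work is~\cite{GM13}, which builds on~\cite{GM07,FM}. We use its relaxation and its truncation argument. Gupta et al.~\cite{GKMR} and Ma~\cite{Ma} remove the martingale assumption when one arm is played per step. Guha has recently improved the guarantees for budgeted learning~\cite{Guha1}, and for capped and delayed arms~\cite{Guha2}. These papers limit only the number of arms played in a step. We know of no earlier constant approximation to $\OPT$ under a general matroid or matching constraint on each step.

Combinatorial constraints do appear in Markovian search problems~\cite{GJSS,BLW,CCD}, where greedy algorithms, prophet inequalities and the correlation gap give approximations. There the constraint binds once, on the final selection, and exploration has an additive cost. Here it binds on every step of exploration. Dughmi, Kalayci and Patel~\cite{DKP} use contention resolution to choose a sparse set of elements to query, when one query reveals an element completely. Regret bounds for combinatorial semi-bandits, such as~\cite{KWAS}, are additive. They give no constant ratio when the horizon is short or rewards are rare.

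The correlation gap comes from~\cite{ADSY,Yan}. Lemma~\ref{lem:cover} adapts the duality argument by which~\cite{CVZ} turns it into a rounding scheme. The proof of Theorem~\ref{thm:resil} combines the notion of a spread distribution (see~\cite{FKNP}) with a sequential coupling controlled by entropy, in the manner of Marton~\cite{Marton}. The scheduler borrows random start times from packet routing~\cite{LMR}, the simulation of discarded items from stochastic matching~\cite{BGLMNR}, and the discrete form of Riesz's rising sun lemma. Hiding a planted solution from an oracle is also a standard device; see, for example,~\cite{Vondrak}.

\section{Preliminaries: Arms, Rewards and the Relaxation}
\label{sec:prelim}

\subsection{The Model}
Arm $i$ has a parameter $\theta_i$ drawn from a known prior. Given $\theta_i$, its \emph{tape} $X_{i1},X_{i2},\dots$ is i.i.d.\ with distribution $D_i(\cdot\mid\theta_i)$ on a finite set of outcomes. Different arms are independent. Each play reads the next entry of the tape. We assume that $\F$ contains all singletons.

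Let $\Omega$ be the set of pairs $(i,o)$ of an arm and an outcome. The reward of a step is $f(A)$, where $A\subseteq\Omega$ is the set of pairs observed in that step. The function $f$ is monotone and submodular with $f(\emptyset)=0$, and is given by a value oracle. We write $f(A\mid A')=f(A\cup A')-f(A')$.

As in~\cite{GM13}, each arm is presented by its graph of posterior states up to depth $T$, with edges labeled by outcomes and their probabilities. Polynomial time refers to the total size of these graphs. Oracles are deterministic. We will use that $P$ is down-closed, and that $r_w$ is monotone and subadditive with $r_w(A)\le w(A)$.

\subsection{Single-Arm Policies and Weak Coupling}

\begin{definition}
A \emph{single-arm policy} with horizon $T$ is a stopping time $N_i\le T$ for the tape of arm $i$, which may use private coins. A collection of such policies has
\[
x_{io}=\tfrac1T\,\E\big|\{k\le N_i: X_{ik}=o\}\big|,\qquad y_i=\textstyle\sum_o x_{io}=\tfrac1T\,\E N_i .
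\]
Let $\X(T)$ be the set of vectors $x$ that arise in this way with $y\in P$.
\end{definition}

Given $\theta_i$, the event $N_i\ge k$ is independent of $X_{ik}$. Therefore
\begin{equation}\label{eq:wald}
x_{io}=\tfrac1T\,\E\big[N_i\, D_i(o\mid\theta_i)\big].
\end{equation}
Let $f^+(x)$ be the maximum of $\E f(A)$ over random sets $A\subseteq\Omega$ with $\Pr[e\in A]\le x_e$ for all $e$. It is monotone, and $f^+(\beta x)\ge\beta f^+(x)$ for $\beta\in[0,1]$. The weakly coupled relaxation is
\[
\LP=\LP(T)=T\cdot\max_{x\in\X(T)}f^+(x).
\]
For additive rewards and a cardinality constraint this is the program (LP1) of~\cite{GM13}.

\begin{lemma}\label{lem:relax}
$\OPT\le\LP$.
\end{lemma}
\begin{proof}
Fix a policy. Regard its coins and the other tapes as private coins of arm $i$. Then the number of plays of $i$ is a single-arm policy. At a uniformly random step the played set has marginals $y$, so $y\in P$. The observed pairs have marginals $x$, so the expected reward of that step is at most $f^+(x)$.
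\end{proof}

The next lemma is the truncation argument of~\cite{GM13}, combined with random thinning.

\begin{lemma}\label{lem:trunc}
Let $1\le B\le T$. Policies with vector $x\in\X(T)$ can be turned into policies with vector $x'\in\X(B)$ such that $x'\ge (B/T)x$. In particular $\LP(B)\ge (B/T)^2\,\LP(T)$.
\end{lemma}
\begin{proof}
Use $\min\{N_i,B\}$ with probability $B/T$, and make no plays otherwise. Then $y'_i=\E\min\{N_i,B\}/T\le y_i$. Since $\min\{N_i,B\}\ge(B/T)N_i$, Equation~\eqref{eq:wald} gives $x'\ge(B/T)x$.
\end{proof}

\subsection{Solving the Relaxation}
For $x\ge0$ let $\Pi(x)$ contain each $e\in\Omega$ independently with probability $1-\exp(-x_e)$, and let $\Phi(x)=\E f(\Pi(x))$. The union of independent copies of $\Pi(x)$ and $\Pi(x')$ is distributed as $\Pi(x+x')$. We have $\partial_e\Phi(x)=\E f(e\mid\Pi(x))$ and $f(A)\le f(\Pi)+\sum_{e\in A}f(e\mid\Pi)$. These give the following inequality of~\cite{CCPV}: for all $x,x^*\ge0$,
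\begin{equation}\label{eq:grad}
x^*\cdot\nabla\Phi(x)\ \ge\ f^+(x^*)-\Phi(x).
\end{equation}

\begin{lemma}\label{lem:solve}
Given an $\alpha$-oracle, we can compute in randomized polynomial time policies whose vector $x\in\X(T)$ satisfies $Tf^+(x)\ge\LP/O(\alpha)$ with high probability.
\end{lemma}
\begin{proof}
Single-arm policies correspond to flows in the state graphs~\cite[Section 3.1]{GM13}, and $x$ is linear in these flows. Write $y\in P$ as $y\le\sum_{S\in\F}\lambda_S\mathbf 1_S$ with $\lambda\ge0$ and $\sum_S\lambda_S\le1$. The dual of maximizing $c\cdot x$ over $\X(T)$ is
\[
\min\Big\{\mu+\textstyle\sum_iQ_i(\pi_i)\ :\ \pi\ge0,\ \ \pi(S)\le\mu\ \ \forall S\in\F\Big\}.
\]
Here $Q_i(\pi_i)\ge0$ is the best value of $\sum_oc_{io}x_{io}-\pi_iy_i$ for arm $i$, which is a small dynamic program. The oracle either finds a violated constraint or certifies that $(\pi,\alpha\mu)$ is feasible. Run the ellipsoid method with a target value $v$, as in~\cite{CV}. If it accepts a point, the optimum is at most $\alpha v$. Otherwise the polynomially many sets it found support a primal solution of value at least $v$. Binary search gives a $2\alpha$-approximation for linear objectives.

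Now run the continuous greedy algorithm~\cite{CCPV} on $\Phi$ with this subroutine. By~\eqref{eq:grad}, $\Phi$ grows at rate at least $(\LP/T-\Phi)/(2\alpha)$ for one unit of time. The final point $x\in\X(T)$ has $f^+(x)\ge\Phi(x)\ge\LP/O(\alpha T)$. Polynomially many steps and samples suffice. Indeed, $f(e\mid\Pi)$ and $|\partial_e\partial_{e'}\Phi|$ are at most $f(\{e\})$, and $x_ef(\{e\})\le\LP/T$ on $\X(T)$.
\end{proof}

\section{Resilience of the Correlation Gap}
\label{sec:resil}

The definition of $\gamma$ concerns only product distributions. Once a feasible set has been removed from $R(y)$, the remainder is no longer a product. In this section we show that a weaker property suffices.

\begin{definition}
A random set $U\subseteq[n]$ is \emph{$y$-spread} if $\Pr[A\subseteq U]\le\prod_{i\in A}y_i$ for every $A$.
\end{definition}

Every subset of $R(y)$ is $y$-spread, however it is chosen. For $\eta\in(0,1]$ put
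\[
a=\frac{\eta}{2(3+\ln(1/\eta))},\qquad M=\Big\lceil\frac{4\ln(2e\gamma)}{a}\Big\rceil,\qquad \kappa(\eta)=\frac{8\gamma M}{a}=O_\eta(\gamma\log2\gamma).
\]

\begin{theorem}[The Resilience Theorem]\label{thm:resil}
Let $y\in P$ and $w\ge0$. If $U$ is $y$-spread and $\E\, w(U)\ge\eta\, w\cdot y$, then $\E\, r_w(U)\ge w\cdot y/\kappa(\eta)$.
\end{theorem}

\paragraph{Roadmap:} In Section~\ref{sec:entropy} we reveal $U$ one element at a time and bound its conditional probabilities. In Section~\ref{sec:couple} we show that $M$ independent copies of $U$ nearly contain a product set, which proves the theorem. Section~\ref{sec:cover} derives the covering scheme.

\subsection{An Entropy Bound}\label{sec:entropy}
Discard the elements with $y_i=0$, and number the rest so that $w_1\ge w_2\ge\cdots$. Define the random variables $q_i=\Pr[i\in U\mid U\cap[i-1]]$.

\begin{lemma}\label{lem:entropy}
$\sum_iw_i\,\E\min\{q_i,y_i\}\ge a\, w\cdot y$.
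\end{lemma}
\begin{proof}
Fix $k$. Since $\Pr[U\cap[k]=A]\le\prod_{i\in A}y_i$, the entropy of $U\cap[k]$ is at least $\sum_{i\le k}\E[q_i]\ln(1/y_i)$. By the chain rule and the bound $-(1-q)\ln(1-q)\le q$, it is at most $\sum_{i\le k}\E[q_i\ln(1/q_i)+q_i]$. Hence the numbers $c_i=\E[q_i\ln(q_i/y_i)-q_i]$ satisfy $\sum_{i\le k}c_i\le0$ for every $k$. The weights are nonincreasing and nonnegative, so summation by parts gives $\sum_iw_ic_i\le0$.

Let $\beta=1/(3+\ln(1/\eta))$ and $h(z)=\beta(2z-z\ln z)$ for $z\ge0$. The maximum of $h(z)$ is $\beta e<1$. The maximum of $h(z)-z$ is $\beta e^{1-1/\beta}=\beta\eta e^{-2}$. Therefore $\min\{z,1\}\ge h(z)-\beta\eta/2$. Put $z=q_i/y_i$, multiply by $w_iy_i$, and sum the expectations:
\[
\sum_iw_i\,\E\min\{q_i,y_i\}\ \ge\ \beta\Big(\E\,w(U)-\sum_iw_ic_i\Big)-\frac{\beta\eta}{2}\,w\cdot y\ \ge\ \frac{\beta\eta}{2}\,w\cdot y. \qedhere
\]
\end{proof}

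\subsection{Proof of Theorem~\ref{thm:resil}}\label{sec:couple}
Let $I=\{i:\E\min\{q_i,y_i\}\ge ay_i/2\}$. Lemma~\ref{lem:entropy} gives $\sum_{i\in I}w_iy_i\ge a\,w\cdot y/2$. Let $y'_i=y_i/2$ for $i\in I$, and $y'_i=0$ otherwise. Then $y'\in P$ and $w\cdot y'\ge a\,w\cdot y/4$.

Generate independent copies $U^1,\dots,U^M$ of $U$, one element at a time, and let $V$ be their union. Given the past, $i$ joins $V$ with probability $p_i=1-\prod_m(1-q_i^m)$. For $i\in I$ the variables $\xi_m=\min\{q^m_i,y_i\}/y_i$ are independent, lie in $[0,1]$, and have mean at least $a/2$. If $\sum_m\xi_m\ge1$, then $p_i\ge1-e^{-y_i}\ge y_i'$. Using $e^{-\xi}\le1-\xi/2$ on $[0,1]$,
\[
\Pr[p_i<y_i']\ \le\ e\prod_m\E\, e^{-\xi_m}\ \le\ e^{1-aM/4}\ \le\ \frac1{2\gamma}.
\]

Build a set $R'$ alongside $V$, using fresh coins. If $p_i\ge y'_i$, put $i$ in $R'$ only when $i\in V$, and then with probability $y'_i/p_i$. If $p_i<y_i'$, put $i$ in $R'$ with probability $y_i'$ regardless of $V$. In both cases $i$ joins $R'$ with probability exactly $y'_i$ given the past. So $R'$ is distributed as $R(y')$, and $\Pr[i\in R'\setminus V]\le y_i'/(2\gamma)$. By the definition of $\gamma$ and subadditivity,
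\[
\frac{w\cdot y'}{\gamma}\ \le\ \E\,r_w(R')\ \le\ \sum_m\E\,r_w(U^m)+\E\,w(R'\setminus V)\ \le\ M\,\E\,r_w(U)+\frac{w\cdot y'}{2\gamma}.
\]
Thus $\E\,r_w(U)\ge w\cdot y'/(2\gamma M)\ge w\cdot y/\kappa(\eta)$. \qed

\subsection{Covering Almost Every Request}\label{sec:cover}

\begin{definition}
A \emph{$(K,\eta)$-cover} for $y$ is a random map $C$ that assigns to each $A\subseteq[n]$ a list of $K$ disjoint feasible subsets of $A$, with union $C(A)$. We require $\Pr[i\notin C(R(y)\cup\{i\})]\le\eta$ whenever $y_i>0$, where $C$ and $R(y)$ are independent.
\end{definition}

\begin{lemma}\label{lem:cover}
Given $y\in P$, a fixed $\eta$ and an $\alpha$-oracle, a $(K,2\eta)$-cover with $K=\lceil\alpha\kappa(\eta)\rceil$ can be sampled and evaluated in polynomial time.
\end{lemma}
\begin{proof}
For weights $w$, define $C^w(A)$ by calling the oracle $K$ times. Each call uses $w$ on the part of $A$ not yet covered and zero elsewhere, and its answer is intersected with that part. With $R=R(y)$, we claim that
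\begin{equation}\label{eq:peel}
\E\,w(R\setminus C^w(R))\le\eta\,w\cdot y .
\end{equation}
Suppose not. Then before each call the uncovered part is a $y$-spread set of expected weight more than $\eta\,w\cdot y$. By Theorem~\ref{thm:resil}, each call removes expected weight at least $w\cdot y/(\alpha\kappa(\eta))$. The $K$ calls then remove all the weight, a contradiction.

To treat all elements at once, run the Hedge algorithm~\cite{FS} with the elements as experts. In round $h$ it proposes a probability vector $\lambda^h$. Set $w_i^h=\lambda^h_i/y_i$ and draw a fresh copy $R^h$ of $R$. Let $u_i^h$ be the indicator of $i\notin C^{w^h}(R^h\cup\{i\})$. By~\eqref{eq:peel}, $\E[\lambda^h\cdot u^h]\le\eta$. After $L=O(\eta^{-2}\log 2n)$ rounds, Hedge guarantees $\frac1L\sum_hu_i^h\le\frac1L\sum_h\lambda^h\cdot u^h+\eta$ for every $i$. Taking expectations shows that $C^{w^h}$, for a uniformly random $h$, is the required cover.
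\end{proof}

\section{Scheduling Single-Arm Policies Under an Arbitrary Constraint}
\label{sec:sched}

We now combine single-arm policies $N_i\le B$ that satisfy $(\E N_i/B)_i\in P$. Arms with $\E N_i=0$ are ignored. Fix $\eta\in(0,1/4]$, and let
\[
H=\lceil 2B/\eta\rceil,\qquad W=H+2B,\qquad z_i=2\,\E N_i/W .
\]
Then $z\in P$, so Lemma~\ref{lem:cover} gives a $(K,\eta)$-cover for $z$ with $K=O_\eta(\alpha\gamma\log2\gamma)$. The policy in Figure~\ref{fig:sched} runs for $H$ \emph{epochs} of $K$ steps each.

\begin{figure}[ht]
\fbox{\begin{minipage}{6.1in}{\small
{\bf The Policy {\sc Stagger}}
\begin{enumerate}
\item Sample a $(K,\eta)$-cover $C$ for $z$. Give each arm an independent uniform start time $s_i\in\{1-2B,\dots,H\}$. Arm $i$ is \emph{present} in epoch $\tau$ if $s_i\le\tau<s_i+2N_i$.
\item \emph{Abandon} every arm with $s_i\le0$. An abandoned arm is never played again. Its policy is run to the end on outcomes simulated from its current state, which fixes $N_i$.
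\item In each epoch $\tau=1,\dots,H$:
\begin{enumerate}
\item Let $A_\tau$ be the set of present arms. The arms in $C(A_\tau)$ are \emph{covered}.
\item Play the $K$ feasible sets of the cover in turn, omitting arms that are abandoned or whose policy has stopped.
\item Abandon each present arm that was covered in fewer than half of the epochs $s_i,\dots,\tau$.
\end{enumerate}
\end{enumerate}}
\end{minipage}}
\caption{The combined policy.\label{fig:sched}}
\end{figure}

\subsection{The Policy Is Well Defined}
We must check that $A_\tau$ is known when epoch $\tau$ begins. If arm $i$ is abandoned or its policy has stopped, then $N_i$ is known. Otherwise suppose that $s_i\le\tau$ and that the arm has been played $m<N_i$ times. By induction it was present in epochs $s_i,\dots,\tau-1$. It was not abandoned, so $m\ge(\tau-s_i)/2$. Hence $\tau<s_i+2N_i$, and the arm is present.

Given the history, simulated outcomes have the same law as the unread part of the tape, and that part is never read. The law of the plays and observations is therefore unchanged if the simulation reads the real tape. \emph{We analyze this equivalent process.} In it, $N_i$ depends only on the tape and coins of arm $i$. For each $\tau\in[H]$, exactly $2N_i$ of the $W$ start times make $i$ present. Thus $A_\tau$ is distributed as $R(z)$ and is independent of $C$.

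\subsection{Most Start Times Are Safe}
Call an epoch $\tau\in[H]$ \emph{bad} for $i$ if $i\notin C(A_\tau\cup\{i\})$, and let $\Bad_i$ be the set of these epochs. Call $s\in[H]$ \emph{unsafe} for $i$ if, for some $t\in[s,H]$, more than half of the epochs in $[s,t]$ are bad. The other $s\in[H]$ are \emph{safe}.

\begin{lemma}\label{lem:safe}
The set $\Bad_i$ is independent of the parameter, tape, coins and start time of arm $i$, and $\E|\Bad_i|\le\eta H$. At most $2|\Bad_i|$ epochs are unsafe. If $s_i$ is safe, arm $i$ is never abandoned.
\end{lemma}
\begin{proof}
The set $\Bad_i$ is a function of $C$ and the pairs $(s_j,N_j)$ with $j\ne i$. Each epoch is bad with probability at most $\eta$, because $C$ is a cover for $z$.

Take the smallest unsafe $s$ and a witnessing interval $[s,t]$. Repeat with the smallest unsafe epoch after $t$. The resulting intervals are disjoint and contain all unsafe epochs, and more than half of each is bad. This gives the count. Finally, a present arm is covered exactly in the epochs that are not bad for it.
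\end{proof}

\begin{theorem}[The Exchange Theorem]\label{thm:exchange}
{\sc Stagger} takes $O_\eta(\alpha\gamma\log2\gamma)\cdot B$ steps. Conditioned on the tape and coins of arm $i$, it makes all $N_i$ plays of that arm with probability at least $1-4\eta$.
\end{theorem}
\begin{proof}
If $s_i$ is safe and $s_i\le H-2B$, then the arm is covered in at least $N_i$ of its $2N_i$ epochs. By Lemma~\ref{lem:safe} this fails with probability at most $(4B+2\eta H)/W\le4\eta$.
\end{proof}

\paragraph{Remark:} This section used only that the runs of the single-arm policies are independent, can be paused, and can be simulated. It therefore applies to arbitrary rested Markov decision processes. For nonnegative additive rewards, {\sc Stagger} collects a $1-4\eta$ fraction of the relaxed value. The instance in Section~\ref{sec:easy} shows that, for \emph{every} $\F$, any constant fraction requires stretching the horizon by $\Omega(\gamma)$.

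\section{Submodular Rewards and the Final Algorithm}
\label{sec:final}

For additive rewards, Theorem~\ref{thm:exchange} already bounds the reward. For submodular rewards there is a further issue: an arm might be played only when the other arms make its outcome redundant.

\paragraph{Roadmap:} Section~\ref{sec:sub} shows that such correlations cost only a constant factor. Section~\ref{sec:reward} bounds the reward of {\sc Stagger}, and Section~\ref{sec:assemble} fits it into $T$ steps.

\subsection{Correlated Deletions}\label{sec:sub}
We work with medians of marginal values, because their means can be carried by rare events.

\begin{lemma}\label{lem:sub}
Let $R\subseteq\Omega$ contain at most one pair per arm, independently across arms, with $\Pr[e\in R]=x_e$ and $\sum_ox_{io}\le1/2$ for all $i$. If $U\subseteq R$ satisfies $\Pr[e\in U]\ge\frac34x_e$ for all $e$, then $\E f(U)\ge f^+(x)/230$.
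\end{lemma}
\begin{proof}
For $j\ge1$ let $t_j=2^{2-j}$, let $m_{ej}$ be a median of $f(e\mid\Pi(t_jx))$, and let $\mu_j=t_j\sum_ex_em_{ej}$.

\smallskip\noindent\emph{Step 1: $\E f(U)\ge\frac1{16}\sum_j\mu_j$.}
Independently of everything else, give each arm rank $j$ with probability $2^{-j}$. For $e=(i,o)$, let $R_{ej}$ be the pairs of $R$ whose arm is not $i$ and has rank at least $j$. Insert the elements of $U$ in decreasing order of rank. By submodularity, an element $e$ of rank $j$ adds at least $f(e\mid R_{ej})$.

The set $R_{ej}$ contains a pair $e'$ of another arm with probability $t_jx_{e'}/2$. It can be coupled to lie inside $\Pi(t_jx)$. To see this, give the pairs of one arm Poisson clocks of rates $x_{e'}$, with total rate $\zeta\le1/2$, and run them for time $t_j\le2$. The first to ring is $e'$ with probability $(x_{e'}/\zeta)(1-\exp(-t_j\zeta))\ge t_jx_{e'}/2$. Hence $f(e\mid R_{ej})\ge m_{ej}$ with probability at least $1/2$.

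Now condition on $e\in R$ and on $i$ having rank $j$. This does not affect $R_{ej}$, and $e\in U$ has probability at least $3/4$. So both events hold with probability at least $1/4$. This gives $\E f(U)\ge\frac14\sum_j2^{-j}\sum_ex_em_{ej}$, as claimed.

\smallskip\noindent\emph{Step 2: $\sum_j\mu_j\ge\phi(4)/14$, where $\phi(t)=\Phi(tx)$.}
Let $t=t_j$. Draw independently two copies $\Pi',\Pi''$ of $\Pi(tx)$ and a copy $A$ of $\Pi(7tx)$. Let $A'=\{e\in A:f(e\mid\Pi')\le m_{ej}\}$. Given $A$ and $\Pi''$, each element of $A$ lies in $A'$ with probability at least $1/2$. Expanding in marginal values along a fixed order gives $\E f(A'\mid\Pi'')\ge\frac12\E f(A\mid\Pi'')$. Also $f(A'\mid\Pi'')\le f(\Pi'\mid\Pi'')+\sum_{e\in A'}f(e\mid\Pi')$. Therefore
\[
\tfrac12\big(\phi(8t_j)-\phi(t_j)\big)\ \le\ \phi(2t_j)-\phi(t_j)+7\mu_j .
\]
Summing over $j$, the terms in $\phi$ telescope to $\frac12(\phi(16)+\phi(8)+\phi(4))\le\phi(4)+7\sum_j\mu_j$. Since $\phi$ is nondecreasing, Step 2 follows.

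\smallskip
Finally, \eqref{eq:grad} gives $\phi'(t)\ge f^+(x)-\phi(t)$, so $\phi(4)\ge(1-\exp(-4))f^+(x)$. The two steps now prove the lemma.
\end{proof}

\subsection{The Reward of {\sc Stagger}}\label{sec:reward}

\begin{lemma}\label{lem:reward}
Run {\sc Stagger} with $\eta=1/16$ on policies with vector $x\in\X(B)$. It takes $32KB$ steps and has expected reward at least $Bf^+(x)/245$.
\end{lemma}
\begin{proof}
Here $H=32B$ and $W=34B$. Let $V_\tau$ be the set of arms played in epoch $\tau$. Each is played once, and $V_\tau$ is fixed before the epoch begins. Given the parameters, draw $Y_i$ from $D_i(\cdot\mid\theta_i)$ independently of everything else. Given the parameters and the past, the outcomes of the epoch have the same law as $(Y_i)_{i\in V_\tau}$. By subadditivity, the expected reward of the epoch is at least $\E f(\{(i,Y_i):i\in V_\tau\})$.

Let $\tau$ be uniform in $[H]$. Call arm $i$ \emph{young} if $0\le\tau-s_i<N_i$, and put
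\[
R=\{(i,Y_i): i\text{ is young}\},\qquad U=\{(i,Y_i)\in R: i\in V_\tau\}.
\]
For each value of $\tau$ the arms contribute to $R$ independently, and $\Pr[(i,o)\in R]=\E[N_iD_i(o\mid\theta_i)]/W=x_{io}/34$ by~\eqref{eq:wald}. So $R$ has this same product law for random $\tau$.

A young arm has been played fewer than $N_i$ times. It is therefore in $V_\tau$ unless $s_i\le0$, or $s_i$ is unsafe, or $\tau$ is bad. Condition on $N_i$, on $Y_i$, and on $\tau-s_i=k$ for some $0\le k<N_i$. Then $\tau$ is still uniform in $[H]$, and $\Bad_i$ keeps its law and is independent of $\tau$. By Lemma~\ref{lem:safe}, the three failures have total probability at most $B/H+2\eta+\eta<1/4$.

Lemma~\ref{lem:sub} gives $\E f(U)\ge f^+(x/34)/230\ge f^+(x)/7820$. The expected total reward is at least $H\cdot\E f(U)$.
\end{proof}

\subsection{The Upper Bounds of Theorem~\ref{thm:main}}\label{sec:assemble}
Start from policies with vector $x\in\X(T)$. We show how to earn $Tf^+(x)/O(K^2)$.

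If $T\ge32K$, let $B=\lfloor T/(32K)\rfloor\ge T/(64K)$. Apply Lemma~\ref{lem:trunc} and then Lemma~\ref{lem:reward}. The policy fits in $T$ steps and earns at least $B\cdot(B/T)f^+(x)/245$.

If $T<32K$, apply the same lemmas with $B=1$. Now $N_i\in\{0,1\}$ depends only on coins, so the $32K$ sets of {\sc Stagger} can be generated without playing. A uniformly random one of them has prior expected reward at least $f^+(x)/(245\cdot32KT)$. Play that set in all $T$ steps. Since $T<32K$, this also earns $Tf^+(x)/O(K^2)$.

Taking $\alpha=1$ and an optimal $x$ bounds $\Gap(\F)$. Taking $x$ from Lemma~\ref{lem:solve} gives the algorithm. \qed

\begin{corollary}\label{cor:disc}
The same approximation ratio holds for rewards discounted by a factor $\beta<1$, using the state graphs up to depth $T_0=\lfloor1/(1-\beta)\rfloor$.
\end{corollary}
\begin{proof}
The discounted reward is the expected reward of the first $G$ steps, where $G$ is an independent geometric variable with mean $1/(1-\beta)$. By Lemmas~\ref{lem:relax} and~\ref{lem:trunc} it is at most $\E[1+G^2/T_0^2]\,\LP(T_0)\le9\,\LP(T_0)$. A policy with horizon $T_0$ keeps at least a fraction $\beta^{T_0-1}\ge1/e$ of its reward under discounting.
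\end{proof}

\section{Lower Bounds}
\label{sec:lower}

All rewards in this section are additive.

\paragraph{Roadmap:} Section~\ref{sec:easy} completes the proof of Theorem~\ref{thm:main}. Sections~\ref{sec:square} and~\ref{sec:np} prove Theorems~\ref{thm:square} and~\ref{thm:np}.

\subsection{Every Constraint Loses Its Correlation Gap}\label{sec:easy}
Fix $y\in P$ and $w\ge0$. With probability $y_i$, arm $i$ pays $w_i$ on every play. Otherwise it always pays $0$. No policy earns more than $\E\,r_w(R(y))$ per step in expectation.

In the relaxation, start each arm with probability $1/(1+n/T)$, and continue for all $T$ steps if it pays. Then $\E N_i/T\le(y_i+1/T)/(1+n/T)$. The right side is a convex combination of $y$ and $\frac1n\mathbf 1\in P$. So $\LP\ge T\,w\cdot y/(1+n/T)$. Letting $T\to\infty$ gives $\Gap(\F)\ge\gamma$.

\subsection{The Square Is Necessary}\label{sec:square}
We build a constraint under which a policy can use only a $1/g$ fraction of the system at a time. Ordinarily it would explore one such fraction and then exploit the same fraction, losing only $g$. To prevent this, we let the usable fraction of each level depend on a hash of the choices at earlier levels. Exploring the earlier levels then keeps changing that fraction.

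\subsubsection{The Instance}
Let $T=3g^2$ and $\delta=1/(8g^2T)$, and fix an integer $b$ with $b^{\delta^2/4}\ge36g^4$. There are $g$ \emph{levels}. Level $j$ has $n_j=\Lambda^{j-1}m$ \emph{cells}, and each cell has $b$ arms, indexed by $\mathbb Z_b$. Here $\Lambda$ depends only on $g$, and $m$ is sufficiently large. Thus $n=\Theta_g(m)$.

A \emph{word} $\omega_j$ consists of one arm from each cell of level $j$. A \emph{selection} $\omega=(\omega_1,\dots,\omega_g)$ consists of one word per level. A \emph{label} of level $j$ is a tuple $\lambda=(r,\omega_1,\dots,\omega_{j-1})$ with $r\in[g]$. There are $L_j=g\,b^{n_1+\dots+n_{j-1}}$ labels. We choose $\Lambda$ so that $\ln L_j\le\delta^2n_j/2$ for large $m$.

Each prefix $(\omega_1,\dots,\omega_{j-1})$ colors the cells of level $j$ with $g$ colors. The label $\lambda=(r,\omega_1,\dots,\omega_{j-1})$ \emph{opens} the cells of color $r$. Let $O(\lambda)$ be the set of arms in these cells. Level $j$ also has a set $\mathcal D_j$ of words, called \emph{decoys}.

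\begin{lemma}\label{lem:design}
The colorings and decoys can be chosen so that at every level $j$:
\begin{enumerate}[(i)]\parskip=0in
\item Each label opens at most $2n_j/g$ cells, and two distinct labels open at most $2n_j/g^2$ common cells.
\item Distinct decoys share at most $\delta^2n_j/4$ arms. The set $\mathcal D_j$ is closed under the shift that adds $1$ to the index in every cell.
\item For every $w$, at most a $(2g^2)^{-n_j}$ fraction of all words are strictly heavier than every decoy.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all colors independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $L_j^2\exp(-2n_j/g^4)=o(1)$.

Let $\mathcal D_j$ consist of $\lfloor(3g^2)^{n_j}/b\rfloor$ independent uniform words and all their shifts. Distinct shifts of one sample are disjoint, and shifts of different samples are independent and uniform. So (ii) fails with probability at most $(3g^2)^{2n_j}\,2^{n_j}\,b^{-\delta^2n_j/4}\le2^{-n_j}$.

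The sets $\{\omega_j:w(\omega_j)>c\}$ are cut out by halfspaces, so they have VC dimension $d\le bn_j+1$. By the $\epsilon$-net theorem~\cite{HW}, with probability at least $3/4$ a sample of $O((d/\epsilon)\log(d/\epsilon))$ words meets every such set of measure more than $\epsilon$. For $\epsilon=(2g^2)^{-n_j}$ and large $m$, our sample is larger than this. This gives (iii). The levels are chosen separately.
\end{proof}

\paragraph{The Constraints.}
For $r\in[g]$ and a selection $\omega$, define the \emph{basic set}
\[
G(r,\omega)=\textstyle\bigcup_j\ \omega_j\cap O(r,\omega_1,\dots,\omega_{j-1}).
\]
Let $\F_0$ be the downward closure of the basic sets and the selections in $\mathcal D_1\times\dots\times\mathcal D_g$. A \emph{plant} $\Gamma$ consists of $g^2$ arms from each cell. Let $\F_\Gamma$ be $\F_0$ together with all subsets of selections contained in $\Gamma$.

All these families have $\gamma\le2g$. Indeed, they lie inside the partition matroid that allows one arm per cell, whose correlation gap is at most $e/(e-1)$~\cite{CVZ}. Moreover, every selection $\omega$ is the union of the $g$ basic sets $G(r,\omega)$.

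\paragraph{The Arms.}
With probability $1-1/g$ an arm is a \emph{dud}, and always shows $\bot$. With probability $1/g^2$ it is \emph{good}, and each play shows $1$ with probability $1/g$ and $0$ otherwise. In the remaining case it always shows $0$. At level $j$ the outcome $1$ pays $g/n_j$, and the other outcomes pay nothing. A play of a good arm is thus worth $1/n_j$. An arm is \emph{discovered} when it first shows $1$.

\begin{lemma}\label{lem:yes}
Under every $\F_\Gamma$ we have $\OPT\ge g^3/5$. Under $\F_0$ we have $\LP\ge g^3/5$.
\end{lemma}
\begin{proof}
Do the following in all cells in parallel. Play each planted arm once, in random order. Play the first $g$ non-duds $g$ more times each. Then play a discovered arm, if there is one, in the last $g^2$ steps.

The number of planted non-duds in a cell is binomial with integer mean $g$, so it is at least $g$ with probability at least $1/2$. Each tested arm shows $1$ in its test with probability at least $(1-1/e)/g$. So a cell finds a good arm with probability at least $\frac12(1-\exp(-1+1/e))>\frac15$. Each of the last $g^2$ steps therefore earns at least $g/5$.

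Now draw $\Gamma$ uniformly at random, and project this policy onto single arms as in Lemma~\ref{lem:relax}. By symmetry $y_i\le1/b$. The constant vector $1/b$ is the average of the shifts of one decoy selection, so it lies in the polytope of $\F_0$.
\end{proof}

\subsubsection{No Policy Does Well Without the Plant}
The \emph{test sets} of level $j$ are $\emptyset$, $d$, $O(\lambda)$ and $d\cap O(\lambda)$, for all decoys $d$ and labels $\lambda$ of that level.

\begin{lemma}\label{lem:dev}
Let $S$ be a subset of a word of level $j$, and let $(\xi_i)_{i\in S}$ be independent indicators. Then $\E\max_J\sum_{i\in S\cap J}(\xi_i-\E\xi_i)\le2\delta n_j$, where $J$ ranges over the test sets.
\end{lemma}
\begin{proof}
Fewer than $2/\delta$ decoys share $\delta n_j$ or more arms with $S$. Otherwise inclusion--exclusion and Lemma~\ref{lem:design}(ii) would give $|S|\ge2n_j-n_j/2$. A test set built from any other decoy contributes at most $\delta n_j$. There remain $\ell\le(2/\delta+1)(L_j+1)$ test sets. By Hoeffding's lemma, the expected maximum over these is at most $\sqrt{n_j\ln\ell/2}\le\delta n_j$.
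\end{proof}

\begin{lemma}\label{lem:no}
Under $\F_0$ we have $\OPT\le84g$.
\end{lemma}
\begin{proof}
Extra plays never hurt, since their outcomes can be ignored. So we may assume that each step $t$ plays a whole decoy selection or a whole basic set $G(r^t,\omega^t)$. Fix a level $j$. Let $S_t$ be the set of its arms played in step $t$, and let $\nu=n_j/g^2$. The expected reward from this level in step $t$ is the expected number of good arms in $S_t$, divided by $n_j$.

Condition on the history before a step $s$ and on the choice made in that step. The arms remain independent. For $i\in S_s$ consider four events, with the following conditional probabilities. An arm is \emph{fresh} if it has not been played before.
\begin{enumerate}[(1)]\parskip=0in
\item The arm is fresh and is not a dud. This has probability $1/g$ for a fresh arm.
\item The arm is fresh and good. This has probability $1/g^2$ for a fresh arm.
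\item The arm is good and was not discovered before step $s$. This has probability at most $1/g$.
\item The arm is discovered in step $s$. This has probability at most $1/g^2$. It has probability $1/g^3$ for a fresh arm, and $0$ for a known dud.
\end{enumerate}
Let $\Delta$ be the sum of the maxima in Lemma~\ref{lem:dev} over all steps and all four events. Each maximum is nonnegative, and $\E\Delta\le8T\delta n_j=\nu$. The bounds below hold on every sample path.

An arm is fresh at only one of its plays. By (2), every decoy contains at most $\nu+\Delta$ good arms that are ever played. This bounds the decoy steps. In the same way, (1) and (3) give:
\begin{enumerate}[(A)]\parskip=0in
\item Every set $d\cap O(\lambda)$ contains at most $2\nu+\Delta$ non-duds that are ever played.
\item Every basic step plays at most $2\nu+\Delta$ good arms that were not discovered before it.
\end{enumerate}

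Now let $t$ be a basic step whose label at level $j$ is $\lambda$. In view of (B), it remains to count the arms of $O(\lambda)$ discovered in steps $s<t$.

First consider the basic steps with label $\lambda$ and $\omega^s_j=\omega^t_j$. They all play the same set at this level. Applying (B) to the first of them shows that together they discover at most $2\nu+\Delta$ arms.

For the other steps, the count is at most $\Delta$ plus the sum of the probabilities in (4) over the sets $S_s\cap O(\lambda)$. There are three kinds of step.
\begin{itemize}\parskip=0in
\item A basic step with label $\lambda$ and $\omega_j^s\ne\omega_j^t$ contributes at most $2\nu/g$. Let $k_{tj}$ be the number of such steps.
\item A basic step with another label contributes at most $2\nu/g^2$, by Lemma~\ref{lem:design}(i).
\item A decoy step contributes at most $2\nu/g^2$ from fresh arms. By (A), it contributes at most $(2\nu+\Delta)/g^2$ from the other arms.
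\end{itemize}
Since $T=3g^2$, the last two kinds contribute at most $12\nu+3\Delta$ in total. Altogether $S_t$ contains at most $16\nu+6\Delta+2\nu k_{tj}/g$ good arms. With $k_{tj}=0$, this bound also holds for decoy steps.

The key point is that a step $s$ is counted in $k_{tj}$ only at the first level where $\omega^s$ and $\omega^t$ differ. Hence $\sum_jk_{tj}\le T$. Divide by $n_j$ and sum over the $g$ levels. The expected reward of step $t$ is at most $22/g+2T/g^3=28/g$, and there are $3g^2$ steps.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:square}}
Part (a) follows from Lemmas~\ref{lem:yes} and~\ref{lem:no}.

For part (b), fix a $1$-oracle for $\F_0$. Let the oracle for $\F_\Gamma$ give the same answer whenever that answer is optimal in $\F_\Gamma$. When it is not, we say that the query $w$ \emph{exposes} $\Gamma$. A membership query $S$ distinguishes the two families only if $\mathbf 1_S$ exposes $\Gamma$.

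If $w$ exposes $\Gamma$, then at some level $\Gamma$ contains a word heavier than every decoy. A uniformly random plant contains a given word with probability $(g^2/b)^{n_j}$. By Lemma~\ref{lem:design}(iii), a fixed $w$ exposes it with probability at most $\sum_j2^{-n_j}\le g2^{-m}$.

Run the algorithm on $\F_0$ and on $\F_\Gamma$ with the same coins and tapes. The first run is a feasible policy for $\F_0$ and is independent of $\Gamma$. The runs agree unless one of its $2^{o(m)}$ queries exposes $\Gamma$, which has probability $o(1)$. The total reward never exceeds $Tg^2$. So for some $\Gamma$ the algorithm earns at most $84g+o(1)$, while $\OPT\ge g^3/5$. \qed

\subsection{Hardness for Explicit Constraints: Proof of Theorem~\ref{thm:np}}\label{sec:np}
A Label Cover instance is a bipartite graph with edge set $\mathcal E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. Labelings $\sigma$ of the left side and $\sigma'$ of the right side satisfy $e=(u,v)$ if $\pi_e(\sigma_u)=\sigma'_v$. For every constant $T\ge2$, it is NP-hard to distinguish satisfiable instances from those in which at most $|\mathcal E|/T$ edges can be satisfied, with $|\Sigma|=T^{O(1)}$~\cite{ALMSS,Raz}. Take $T$ even, and use it as the horizon.

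For each edge $e$, label $\ell\in\Sigma$ and index $t\in[T]$, create a group $(e,\ell,t)$ of $T^2h$ arms. With probability $1/T^2$ an arm is good and always pays $1$. Otherwise it always pays $0$. By Chernoff bounds we can take $h=O(\log(|\mathcal E||\Sigma|T))$ so that, with probability at least $1-1/T^2$, every group has between $h/2$ and $2h$ good arms. Call this event \emph{typical}. The family $\F$ is the downward closure of two kinds of set.
\begin{itemize}\parskip=0in
\item A \emph{left set} chooses $(\sigma_u,t_u)$ for each left vertex $u$. It contains the group $(e,\sigma_u,t_u)$ for each edge $e=(u,v)$.
\item A \emph{right set} chooses $\sigma'_v$ for each right vertex $v$. For each edge $e=(u,v)$ it contains at most $Th$ arms, all from groups $(e,\ell,t)$ with $\pi_e(\ell)=\sigma'_v$.
\end{itemize}
Linear optimization over either kind separates by vertex, so it takes polynomial time. A random left set contains each arm with probability $1/(|\Sigma|T)$. So the correlation gap is at most $|\Sigma|T=T^{O(1)}$.

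Suppose the instance is satisfiable. Play the left sets of a satisfying labeling with indices $1,\dots,T/2$. In the typical case this finds between $Th/4$ and $Th$ good arms per edge, and together they form a right set. Playing it in the remaining steps gives $\OPT\ge T^2h|\mathcal E|/16$.

Suppose instead that at most $|\mathcal E|/T$ edges can be satisfied. Atypical cases contribute at most $h|\mathcal E|$ per step in expectation. In the typical case a left set earns at most $2h|\mathcal E|$. A right set meets each earlier left set on at most $|\mathcal E|/T$ edges, so it contains at most $2h|\mathcal E|$ good arms that were first played in left sets. Right sets make at most $T^2h|\mathcal E|$ first plays in total, and these find at most $h|\mathcal E|$ good arms in expectation. Hence $\OPT\le4Th|\mathcal E|$.

The two cases differ by a factor of $T/64$, which proves the theorem. \qed

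\section{Conclusions}

For Bayesian bandits with a downward-closed constraint on each step, weak coupling gives a constant approximation exactly when the constraint has bounded correlation gap. The worst-case loss is $\gamma^2$ up to logarithmic factors, and no algorithm restricted to subexponentially many oracle calls does better.

Several questions remain. Our bounds differ by a factor of $\log^2 2\gamma$, and the NP-hardness result has a smaller exponent than the oracle bound. We have not optimized constants, and for cardinality constraints the specialized algorithms of~\cite{GM13} are better. Our policy interrupts arms and assumes immediate feedback. It would be useful to know which static parameters govern irrevocable policies, switching costs and delays under general constraints.

\end{document}
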